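\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}

\title[The Power Index Process on the Square Grid]{Exponential Periods and Universality for the Power Index Process on the Square Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the power index process, each voter repeatedly adopts the attitude of the most powerful voter in its closed neighbourhood.
Barrett, Duffy and Nowakowski obtained arbitrarily long periods by building graphs on which this process follows Rule 90.
We show that no special graph is needed.
For every win condition $\frac12\le w<\frac35$, the process on the square grid simulates every two-dimensional cellular automaton, and its longest period on the $n\times n$ torus is $2^{\Theta(n^2)}$.
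For the same win conditions, deciding whether a given voter on a torus ever changes its vote is PSPACE-complete.
The range of $w$ cannot be enlarged, as for $w\ge\frac35$ the process on a torus always becomes stable.
\end{abstract}

\maketitle

\section{Introduction and Definitions}

When a model of opinion spread behaves in a complicated way, the cause may lie in the updating rule or in the network.
One way to separate the two is to study the rule on a network as featureless as the square grid.
There, as on every finite graph, synchronous majority voting has period at most two \cite{GO}, although predicting it is P-complete \cite{MR}.
Rules in which each vertex copies its most successful neighbour can produce much richer patterns \cite{NM}.
Such rules have arbitrarily long periods on suitably constructed graphs \cite{ES}, and with a purpose-built collection of strategies they lead to undecidable problems \cite{Gr}.

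Barrett, Duffy and Nowakowski \cite{BDN} introduced a rule of this kind in which success is measured by the Shapley-Shubik power index \cite{SS}.
A \emph{configuration} of a graph gives each vertex one of two \emph{strategies}, collaborator or defector.
Fix a \emph{win condition} $w\in[\frac12,1)$.
The collaborators win the vote at $v$ if they make up more than a proportion $w$ of the closed neighbourhood $N[v]$, and otherwise the defectors win.
If $v$ is on the winning side, and that side has $k$ members in $N[v]$, then the \emph{power} of $v$ is $\frac1k$.
Otherwise its power is $0$.
In each round of the \emph{$w$-power index process}, every vertex $v$ simultaneously adopts the strategy of the most powerful member of $N[v]$, keeping its own if both strategies attain the greatest power.
We write $C_0,C_1,\dots$ for the resulting configurations.
On a finite graph this sequence enters a cycle, whose length is the \emph{period}.
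If the period is $1$ the process becomes \emph{stable}.

On a finite regular graph the process always becomes stable if the degree is at most $3$, or if the degree is $4$ and $w\ge\frac35$ \cite[Theorem 2.6 and Corollary 2.7]{BDN}.
For each degree above $3$ there is a regular example with period $2$ \cite[Theorem 2.8]{BDN}.
For longer periods, Barrett, Duffy and Nowakowski attach a triangle to each vertex of a prism, and show that the $\frac12$-power index process on this graph can follow the cellular automaton Rule 90 \cite[Theorem 3.3 and Corollary 3.4]{BDN}.
The periods they exhibit are linear in the number of vertices.
They note that their graphs are designed for the purpose.
We know of no later published bounds.

We consider the first case that their stability theorem leaves open, namely degree $4$ and $\frac12\le w<\frac35$.
Our graphs are the square grid $\Z^2$ and the torus $\T_n$, the cartesian product of two $n$-cycles.
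In Section \ref{sec:prelim} we find configurations in which most voters are frozen and the rest pass pulses to one another.
In Section \ref{sec:period} we use them to show that, for these $w$, the process on $\Z^2$ is \emph{intrinsically universal}: after rescaling space and time by constants, it reproduces any given two-dimensional cellular automaton.
We deduce that for all large $n$ there is a configuration of $\T_n$ with period at least $2^{cn^2}$, where $c>0$ is an absolute constant.
As there are only $2^{n^2}$ configurations, this is best possible apart from the value of $c$.
We also deduce that deciding whether a given voter ever changes strategy is PSPACE-complete on tori, and is undecidable for finite modifications of a doubly periodic configuration of $\Z^2$.

Proving universality by building wires and gates is a classical method.
Banks \cite{Ba} applied it to a two-state rule designed for the purpose.
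The passage from reusable monotone gates to intrinsic universality, and the use of timing to make signals cross in the plane, follow ideas of Goles, Montealegre, Perrot and Theyssier \cite{GMPT} and of Goles, Montealegre, Salo and T\"orm\"a \cite{GMST}.
R\'ios-Wilson and Theyssier \cite{RT} treat in general the link between universality and long periods.
What is new here is the construction of wires and gates for the power index process.
All steps of the simulation are proved below.

\section{Preliminary Results}\label{sec:prelim}

Throughout this section $\frac12\le w<\frac35$.
Call a neighbour of $v$ an \emph{ally} if it has the same strategy as $v$, and an \emph{opponent} otherwise.
Let $d(v)$ be the number of opponents of $v$.
In a $4$-regular graph a side wins a vote exactly when it has at least three of the five voters.
So $v$ has power $\frac15,\frac14,\frac13,0,0$ when $d(v)=0,1,2,3,4$ respectively, whatever its strategy.
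Comparing these values gives the following.

\begin{lemma}\label{lem:local}
Let $v$ be a vertex of a $4$-regular graph.
\begin{enumerate}
\item[(a)] If $v$ or one of its allies has $d=2$, or if every opponent of $v$ has $d\ge3$, then $v$ keeps its strategy.
\item[(b)] If $d(v)=1$, then $v$ changes strategy if and only if its opponent has $d=2$ and none of its allies has $d=2$.
\item[(c)] If $d(v)=3$, its ally has $d\ne2$ and some opponent has $d=2$, then $v$ changes strategy.
\end{enumerate}
\end{lemma}

The \emph{background} is the configuration of $\Z^2$ in which $(x,y)$ collaborates exactly when $x$ is even.
It has $d=2$ everywhere, and so is stable.
Both the process and the background are preserved by reflection in either axis.
They are also preserved by translation by $(i,j)$, provided the two strategies are exchanged when $i$ is odd.
A \emph{copy} of a pattern is its image under these symmetries, where we use only translations with $i+j$ even.

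Our patterns appear in Figures \ref{fig:lanes}--\ref{fig:gate}.
In each figure the left panel gives the strategies, with \texttt{\#} for a collaborator and a dot for a defector.
The right panel gives $d$.
Rows are labelled by $y$.
The vertices shown by letters in the right panel are called \emph{sites}, and each has $d=1$.
They are the only vertices that will ever change strategy.

\begin{figure}[ht]
\footnotesize
\begin{verbatim}
   4   . # . # . # . # . # .      2 2 2 2 2 2 2 2 2 2 2
   3   . # . # . # . # . # .      2 2 3 3 2 2 3 3 2 2 2
   2   . # # . . # # . . # .      1 1 2 2 1 1 2 2 1 2 2
   1   . # # . . # # . . # .      2 1 2 1 2 1 2 1 2 2 2
   0   # # . . # # . . # # .      2 s 2 s 2 s 2 s 2 1 2
  -1   # # . . # # . . # # .      2 1 2 1 2 1 2 1 2 1 2
  -2   . # # . . # # . . # .      2 1 2 1 2 1 2 1 2 2 2
  -3   . # # . . # # . . # .      1 1 2 2 1 1 2 2 1 2 2
  -4   . # . # . # . # . # .      2 2 3 3 2 2 3 3 2 2 2
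  -5   . # . # . # . # . # .      2 2 2 2 2 2 2 2 2 2 2


   5   # . # . . . # . #          2 2 3 2 1 2 3 2 2
   4   # . # # # # # . #          2 2 2 1 s 1 2 2 2
   3   # . . # # # . . #          2 1 2 2 1 2 2 1 2
   2   # . . . . . . . #          2 1 1 1 s 1 1 1 2
   1   # . # . . . # . #          2 2 3 2 1 2 3 2 2
   0   # . # # # # # . #          2 2 2 1 s 1 2 2 2
  -1   # . . # # # . . #          2 1 2 2 1 2 2 1 2
  -2   # . . . . . . . #          2 1 1 1 2 1 1 1 2
  -3   # . # . # . # . #          2 2 3 2 3 2 3 2 2
  -4   # . # . # . # . #          2 2 2 2 2 2 2 2 2
\end{verbatim}
\caption{An eastward lane ($-9\le x\le1$) and a southward lane ($-4\le x\le4$), each ending in a cap.}
\label{fig:lanes}
\end{figure}

\begin{figure}[ht]
\footnotesize
\begin{verbatim}
   4   # . # # # # # . # . #      2 2 2 1 s 1 2 2 2 2 2
   3   # . . # # # . . # . #      2 1 2 2 1 2 2 1 2 2 2
   2   # . . . . . . . # . #      2 1 1 1 s 1 1 1 3 3 2
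   1   # . # . . . # . . # #      2 2 3 2 1 2 3 1 2 2 1
   0   # . # # # # # . . # #      2 2 2 1 u 1 2 1 2 1 2
  -1   # . . # # # . . # # .      2 1 2 2 0 g 2 s 2 s 2
  -2   # . . . # # . . # # .      2 1 1 2 2 1 2 1 2 1 2
  -3   # . # . . # # . . # #      2 2 3 1 2 1 2 1 2 1 2
  -4   # . # . . # # . . # #      2 2 2 1 2 2 1 1 2 2 1
  -5   # . # . # . # . # . #      2 2 2 2 3 3 2 2 3 3 2
  -6   # . # . # . # . # . #      2 2 2 2 2 2 2 2 2 2 2
\end{verbatim}
\caption{The corner ($-4\le x\le6$). A lane enters from the north and a lane leaves to the east.}
\label{fig:corner}
\end{figure}

\begin{figure}[ht]
\footnotesize
\begin{verbatim}
   6   . # . # . # . # . # . # . #     2 2 2 2 2 2 2 2 2 2 2 2 2 2
   5   . # . # . # . # . # . # . #     2 2 2 2 2 2 3 2 2 2 2 3 3 2
   4   . # . # . # # # . # . . # #     2 2 2 2 2 2 1 2 2 2 1 2 2 1
   3   . # . # . . # . . # . . # #     3 3 2 2 2 2 2 2 2 3 1 2 1 2
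   2   # . . # # . # . # . . # # .     2 2 1 1 2 2 3 2 3 2 1 2 1 2
   1   # . . # # . . . # . . # # .     2 1 2 1 2 1 2 2 2 1 g 2 s 2
   0   . . # # . . # # # . . . # #     2 s 2 s 2 s 2 f 1 u 0 2 1 2
  -1   . . # # . . # # # . . . # #     2 1 2 1 2 1 2 1 2 1 1 2 2 1
  -2   # . . # # . . . . . # # . #     2 1 2 2 3 2 1 s 1 2 3 2 3 2
  -3   # . . . . # . . . # . # . #     2 2 0 2 2 3 2 1 2 3 3 2 2 2
  -4   . # . # . # # # # # . # . #     3 3 2 3 2 2 1 s 1 2 2 2 2 2
  -5   . # . # . . # # # . . # . #     2 2 2 2 1 2 2 1 2 2 1 2 2 2
\end{verbatim}
\caption{The fork ($-7\le x\le6$). A lane enters from the west, and lanes leave to the east and to the south.}
\label{fig:fork}
\end{figure}

\begin{figure}[ht]
\footnotesize
\begin{verbatim}
   5   . # . # . # . # . # . # . # . # .    2 2 2 2 2 2 2 2 2 2 2 2 2 2 2 2 2
   4   . # . # . # . # . # . # . # . # .    2 2 2 2 2 3 2 2 2 2 2 3 3 2 2 3 3
   3   . # . # . . . # . # . . # # . . #    3 3 2 2 2 1 2 2 2 2 1 2 2 1 1 2 2
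   2   # . . # # . # # . # . . # # . . #    2 2 1 1 2 2 3 2 2 2 2 1 2 1 2 1 2
   1   # . . # # . . . . # # . . # # . .    2 1 2 1 2 1 2 2 2 1 2 1 2 1 2 1 2
   0   . . # # . . # # # # # . . # # . .    2 s 2 s 2 s 2 a 1 b 2 s 2 e 2 s 2
  -1   . . # # . . # # # . . . # # . . #    2 1 2 1 2 1 2 1 2 2 2 1 2 1 2 1 2
  -2   # . . # # . . . . . # . # # . . #    2 1 2 2 3 2 1 s 1 2 3 2 1 q 2 2 2
  -3   # . . . . # . . . # # . # # # # .    2 2 0 2 2 3 2 1 2 2 2 2 2 0 2 2 3
  -4   . # . # . # # # # # . . . # . # .    3 3 2 3 2 2 1 s 1 2 2 1 2 2 3 2 2
  -5   . # . # . . # # # . . # . # . # .    2 2 2 2 1 2 2 1 2 2 1 3 2 2 2 2 2
  -6   . # . # . . . . . . . # . # . # .    2 2 2 2 1 1 1 s 1 1 1 2 2 2 2 2 2
  -7   . # . # . # . . . # . # . # . # .    2 2 2 2 2 3 2 1 2 3 2 2 2 2 2 2 2
\end{verbatim}
\caption{The gate ($-7\le x\le9$). Lanes enter from the west and from the east, and a lane leaves to the south.}
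\label{fig:gate}
\end{figure}

A \emph{lane} is a copy of one of the two bands in Figure \ref{fig:lanes}, continued to any length with period $4$.
The horizontal band occupies $-3\le y\le2$, and the vertical band occupies $-2\le x\le2$.
The horizontal lane shown and its left-right reflection are \emph{upright}, and their top-bottom reflections are \emph{inverted}.
Every second site of a lane has the strategy of the background, and we call these its \emph{reference sites}.

A \emph{part} is a copy of a cap, a corner, a fork or a gate.
Outside the window shown, a part continues as its lanes and the background.
A \emph{layout} is formed by placing parts in the background so that each of their lanes either continues forever or becomes a lane of another part, with matching direction and pattern.
We keep a distance of at least $10$ between any two parts, between two lanes with no common part, and between a part and a lane not attached to it.

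In a layout, the opponent of a site is its \emph{root} and its three allies are its \emph{guards}.
An \emph{anchor} is a vertex with $d=2$ that is not adjacent to a site.

\begin{lemma}\label{lem:inspect}
Every layout has the following properties.
\begin{enumerate}
\item[(a)] Every vertex is a site, an anchor or an ally of an anchor, except for copies of the vertex $(3,2)$ of Figure \ref{fig:corner}.
That vertex has a single opponent, which has $d=3$, and neither of the two is adjacent to a site.
\item[(b)] No two sites are adjacent, and no vertex is adjacent to three sites.
Every neighbour of a site is of one of six kinds:
\begin{enumerate}
\item[1.] it has $d=1$, and is a guard of a site $v$ and the root of a site $v'$;
\item[2.] it has $d=2$, and is the root of a site $v$ and a guard of a site $v'$;
\item[3.] it has $d=1$, and is a guard of two sites;
\item[4.] it has $d=2$, and is the root of the only site adjacent to it;
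\item[5.] it has $d=1$, and is a guard of the only site adjacent to it;
\item[6.] it has $d=0$.
\end{enumerate}
\item[(c)] Every site has a guard of kind 1 or 5.
\end{enumerate}
\end{lemma}

\begin{proof}
Each assertion concerns only the vertices within distance $2$ of a given vertex.
Every such neighbourhood in a layout is a copy of one in Figures \ref{fig:lanes}--\ref{fig:gate}, extended by lanes and background.
Figure \ref{fig:lanes} contains a full period of each lane, so it suffices to read the assertions from the figures.
For (a), note that every entry $2$ that is not next to a letter is an anchor.
\end{proof}

In kinds 1 and 2 we call $v$ the \emph{predecessor} of $v'$, and in kind 2 we also call $v'$ the \emph{brake} of $v$.
The two sites in kind 3 are \emph{rivals}.
From the figures, the predecessor of a site is the previous site along its lane.
In the fork, $f$ is the predecessor of both $u$ and $(0,-2)$, and in the gate, $a$ is the predecessor of $(0,-2)$.
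Only $g$ and $q$ have no predecessor.
The pairs of rivals are $\{u,g\}$, $\{a,b\}$ and $\{e,q\}$.

For a layout $K$ and a set $X$ of sites, let $K^X$ be obtained from $K$ by changing the strategy of each member of $X$.
We call the members of $X$ \emph{excited}.
The words root, guard and anchor always refer to $K$.

\begin{theorem}\label{thm:rule}
Suppose that $X$ does not contain both a site and its predecessor.
Then one round of the process takes $K^X$ to $K^{X'}$, where a site $v$ lies in $X'$ if and only if
\begin{itemize}
\item the predecessor of $v$, if it has one, is in $X$; and
\item none of $v$, its brake and its rival is in $X$.
\end{itemize}
\end{theorem}

\begin{proof}
Exciting a site lowers $d$ by one at its root and raises $d$ by one at each of its guards.
We consider each vertex $v$ of $K^X$ in turn.

\emph{Case I: $v$ is not a site.}
Every anchor still has $d=2$, and the exceptional vertex of Lemma \ref{lem:inspect}(a) still has a single opponent, with $d=3$.
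By Lemma \ref{lem:local}(a), $v$ keeps its strategy.

\emph{Case II: $v\in X$.}
Now $d(v)=3$, and the only ally of $v$ is its root.
The root is of kind 1, 2 or 4, so by the hypothesis on $X$ it has $d\le1$.
By the same hypothesis, a guard of kind 1 or 5 has $d=2$.
By Lemma \ref{lem:local}(c), $v$ returns to its strategy in $K$.

\emph{Case III: $v$ is a site not in $X$.}
A root of kind 1 has $d=2$ exactly when the predecessor of $v$ is excited.
A root of kind 2 has $d=2$ exactly when the brake of $v$ is not excited, and a root of kind 4 always has $d=2$.
A guard of kind 2 has $d=2$ exactly when the predecessor is not excited, and a guard of kind 3 exactly when the rival is excited.
The other guards have $d\le1$.
The result follows from Lemma \ref{lem:local}(b).
\end{proof}

We describe an evolution by a \emph{schedule}, which gives for each site $v$ the set $E(v)\subseteq\Z$ of times at which $v$ is excited.
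If $v$ has predecessor $v^-$, we call $E(v^-)+1$ the \emph{input} to $v$.
In all our schedules, $E(v)$ is contained in the input to $v$, and the elements of each input are at least $3$ apart.
Then the hypothesis of Theorem \ref{thm:rule} holds.
Moreover, when $v^-$ is excited, neither $v$ nor its brake is.
The rule of Theorem \ref{thm:rule} therefore reduces to the following.
\begin{itemize}
\item A site with a predecessor is excited at each time of its input, unless its rival was excited one round earlier.
\item The site $g$ is excited at time $t$ exactly when $t-1,t-2\notin E(g)$ and $t-1\notin E(u)$.
\item The site $q$ is excited at time $t$ exactly when $t-1\notin E(q)\cup E(e)$.
\end{itemize}

Thus $g$ emits a pulse every three rounds, and a pulse at $u$ can only postpone this by one round.
For this reason we encode information in the gaps between pulses.
Let
\[W_0=\{3,6,9,12,15,18\},\qquad W_1=\{4,8,11,15,18\}.\]
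For $\xi\in\{0,1\}^{\Z}$, let $[\xi]=\bigcup_{k}\,(18k+W_{\xi(k)})$.
The three gaps of length $4$ in $W_1$ delay the stream by a full period of $g$, so that $g$ begins every bit in the same phase.

\begin{lemma}\label{lem:repeat}
In a corner or a fork, let the input to $u$ be $\bigcup_k(18k+A_k)$.
Suppose that $A_k\subseteq W_0$ or $A_k=\{11,15\}$ when $\xi(k)=0$, and that $\{4,8,15\}\subseteq A_k\subseteq W_1$ when $\xi(k)=1$.
Then there is a schedule with $E(g)=[\xi]+2$.
If the input is $[\xi]$, then $u$ is excited exactly at the times $18k+\{4,8,15\}$ with $\xi(k)=1$.
\end{lemma}

\begin{proof}
Measure time from $18k$, and suppose that $g$ is excited at time $2$.

\emph{Case I: $A_k\subseteq W_0$.}
The site $g$ is excited at $5,8,11,14,17,20$.
Every input to $u$ comes one round after an excitation of $g$, and is blocked.

\emph{Case II: $A_k=\{11,15\}$.}
The site $g$ is excited at the same times.
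The site $u$ is excited at $11$, together with $g$, and this does not delay $g$.
The input at $15$ is blocked.

\emph{Case III: $\{4,8,15\}\subseteq A_k\subseteq W_1$.}
The site $u$ is excited at $4$, $8$ and $15$, postponing $g$ from $5$ to $6$, from $9$ to $10$ and from $16$ to $17$.
So $g$ is excited at $6,10,13,17,20$, and any inputs at $11$ and $18$ are blocked.

In each case $g$ is excited at time $20$, which is time $2$ for the next bit.
\end{proof}

\begin{lemma}\label{lem:gate}
In a gate, let the inputs to $a$ and $e$ be $[\xi]$ and $[\eta]-3$.
There is a schedule in which $E(a)$ satisfies the hypothesis of Lemma \ref{lem:repeat} for the sequence $\xi\wedge\neg\eta$.
\end{lemma}

\begin{proof}
Let $q$ be excited at all odd times, and $e$ at the odd times of its input.
This satisfies the rule at both sites.
As $b$ is two sites beyond $e$, its input consists of the odd elements of $[\eta]-1$.
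Measuring time from $18k$, the rivalry of $a$ and $b$ has the following outcome.
\[
\begin{array}{cc|ll|ll}
\xi(k)&\eta(k)&\text{input to }a&\text{input to }b&E(a)&E(b)\\ \hline
0&0&3,6,9,12,15,18&5,11,17&3,9,15&5,11,17\\
0&1&3,6,9,12,15,18&3,7,17&3,6,9,12,15&3,17\\
1&0&4,8,11,15,18&5,11,17&4,8,11,15&11,17\\
1&1&4,8,11,15,18&3,7,17&11,15&3,7,17
\end{array}
\]
Neither site is excited at time $18$, so consecutive bits do not interfere.
\end{proof}

\section{Universality and Periodicity Results}\label{sec:period}

In this section we assemble the parts into circuits.
We continue to assume that $\frac12\le w<\frac35$.
A reference site $(x,y)$ \emph{carries $\xi$ with offset $\tau$} if it is excited at the times $[\xi]+\tau$.
The \emph{parity} of this signal is that of $\tau+x$.
Consecutive reference sites of a lane are at distance $4$, and their offsets differ by $2$.

A \emph{bend} is a fork whose horizontal output is capped, and a \emph{flip} is a fork whose vertical output is capped.
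By Lemma \ref{lem:repeat}, bends, flips and corners pass on any sequence unchanged.
The table gives the displacement from the origin of the figure to a reference position of the outgoing lane, and the resulting increase in offset, which we call the \emph{delay}.
\[
\begin{array}{l|llcc}
&\text{incoming lane}&\text{outgoing lane}&\text{displacement}&\text{delay}\\ \hline
\text{bend}&\text{eastward, upright}&\text{southward}&(0,0)&0\\
\text{flip}&\text{eastward, upright}&\text{eastward, inverted}&(3,1)&3\\
\text{corner}&\text{southward}&\text{eastward, upright}&(3,-1)&3
\end{array}
\]
A \emph{wire} is a chain of lanes joined by copies of these three pieces.
By the table, a wire preserves parity.
Given enough room, this is the only constraint.

\begin{lemma}\label{lem:wire}
Let $\pi$ be a directed path in $\Z^2$, possibly closed, having both a horizontal and a vertical edge, and let $r>0$.
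There are $c_1,c_2>0$ such that the following holds for all large $\lambda$.

Take two lanes directed as the first and last edges of $\pi$, with reference sites $(x,y)$ and $(x',y')$ within distance $r$ of the respective ends of $\lambda\pi$.
Let $\delta\equiv x'-x\pmod 2$ satisfy $c_1\lambda\le\delta\le c_2\lambda^2$.
Then the two sites can be joined by a wire of delay $\delta$ that stays within $\lambda/10$ of $\lambda\pi$, contains a corner, and has no part within $\lambda/4$ of either end.
\end{lemma}

\begin{proof}
A corner turns a vertical lane either east or west.
A bend, preceded by a flip if necessary, turns a horizontal lane either north or south.
So with a bounded number of parts we can follow $\lambda\pi$ and finish with a translate of the required lane.

Next we correct its position.
Inserting a bend and a corner into an upright eastward lane shifts all later reference sites by $(3,-1)$ modulo $4$.
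Inserting two flips shifts them by $(2,0)$ modulo $4$.
These vectors generate $\{(i,j)\in(\Z/4\Z)^2: i+j\text{ even}\}$, and the other horizontal lanes are symmetric.
All sites have even coordinate sum, so a bounded number of insertions makes the position correct modulo $4$.
Changing the lengths of one horizontal and one vertical lane by bounded multiples of $4$ makes it exact.
The delay is now $O(\lambda)$ and has the parity of $\delta$.

Finally we add detours.
A detour in an upright eastward lane consists of a bend, a southward lane of length $4m$, a corner, a flip, a bend, a northward lane of length $4m$, a corner and a flip.
Its horizontal lanes have fixed lengths, and $m$ is at least a suitable constant $m_0$.
Its parts contribute displacement $(12,0)$ and delay $12$.
It therefore rejoins the original lane, and adds $4m+6$ to the delay.
For some $\gamma>0$, the middle third of a horizontal edge of $\lambda\pi$ has room for any number of detours from $1$ to $\gamma\lambda$, each with any $m$ from $m_0$ to $\gamma\lambda$.
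The added delay can thus be any even number between a constant and a positive multiple of $\lambda^2$.
\end{proof}

We use four kinds of \emph{node}.
A \emph{relay} copies its input to one output, and a \emph{splitter} copies it to two.
An AND or an OR has two inputs and one output.
Suppose the arcs of a node are assigned distinct compass directions.
A \emph{device} for the node is a layout with finitely many parts and with one infinite lane in each of these directions.
Each infinite lane has a reference site $(x,y)$, its \emph{terminal}, and a fixed offset $\tau\equiv x\pmod2$.
For any sequences carried by the incoming terminals, we require a schedule in which the outgoing terminals carry the value of the node, computed bit by bit.
We also require that the states at time $t$ of the sites between the terminals be a fixed function of $t\bmod18$ and of the input bits with indices in a bounded window around $\lfloor t/18\rfloor$.

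\begin{lemma}\label{lem:device}
Every node has a device, for every assignment of distinct directions to its arcs.
\end{lemma}

\begin{proof}
A wire serves as a relay and a fork as a splitter.
By Lemmas \ref{lem:repeat} and \ref{lem:gate}, a gate followed by a corner and a bend computes $G(\xi,\eta)=\xi\wedge\neg\eta$.
The sites $a=(0,0)$ and $e=(6,0)$ are reference sites, and their inputs have offsets $0$ and $-3$, up to a common shift in time.
So the two inputs have opposite parities, and the output has the parity of the first.

By Lemma \ref{lem:wire} we may wire one output of a fork back to its input so that the total delay is a multiple of $18$.
This loop can carry the all-ones sequence $\mathbf 1$ with any offset, and so supplies $\mathbf 1$ with either parity.
Now
\[\xi\wedge\eta=G\bigl(\xi,G(\mathbf 1,\eta)\bigr),\qquad
\xi\vee\eta=G\bigl(\mathbf 1,G(G(\mathbf 1,\xi),\eta)\bigr).\]
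Each formula is a tree, and so can be drawn in the plane and wired by Lemma \ref{lem:wire}.
Give the output even parity, and work back through the tree to choose the offsets that the gates require.
The paths from $\xi$ and from $\eta$ to the output each use the second argument of $G$ an even number of times.
Hence both inputs have even parity.

Further wires lead the inputs and outputs away in any directions with the same cyclic order.
Both cyclic orders are available, since the two inputs of an AND or OR, and the two outputs of a splitter, are interchangeable.
The last requirement holds because the schedules of Lemmas \ref{lem:repeat} and \ref{lem:gate} are defined bit by bit.
\end{proof}

Let $\Sigma$ be a finite set of states, and let $U\subset\Z^2$ be a finite set containing the origin.
An \emph{array} consists of a set $\Lambda\subseteq\Z^2$ of cells together with, for each cell $c$, a rule giving its next state from the current states of the cells in $(c+U)\cap\Lambda$.
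We write $\sigma_j(c)$ for the state of $c$ after $j$ synchronous steps.
A \emph{cellular automaton} is an array with $\Lambda=\Z^2$ and the same rule at each cell.

\begin{theorem}\label{thm:universal}
Let $\frac12\le w<\frac35$.
For all $\Sigma$ and $U$ there are positive integers $L$ and $T$ with the following property.
For every array and every initial state $\sigma_0$ there is a configuration $C_0$ of $\Z^2$ whose $w$-power index process satisfies the following.
\begin{enumerate}
\item[(a)] For each $c\in\Lambda$ and $\alpha\in\Sigma$ there is a vertex $v_{c,\alpha}$ that, for every $j\ge0$, changes strategy in one of the rounds $jT+1,\dots,(j+1)T$ if and only if $\sigma_j(c)=\alpha$.
\item[(b)] Every $C_t$ agrees with the background beyond a distance from $L\Lambda$ that depends only on $\Sigma$ and $U$.
For finite $\Lambda$, both $C_0$ and the vertices $v_{c,\alpha}$ can be computed in polynomial time.
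\item[(c)] If the array is a cellular automaton, there is an injective map $\beta$ from $\Sigma$ to $L\times L$ blocks of strategies, independent of $\sigma_0$, such that each $C_{jT}$ is obtained by replacing every cell $c$ with the block $\beta(\sigma_j(c))$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a monotone network.}
For each cell $c$ and state $\alpha$ take a relay $z_{c,\alpha}$, called a \emph{state node}.
Its input is the OR, over all neighbourhood patterns that the rule of $c$ sends to $\alpha$, of the AND of the state nodes describing that pattern.
We build these expressions from splitters and two-input nodes.
An empty OR is supplied by a splitter with a loop, which will hold only zeros.

Each arc will have a positive integer \emph{lag}.
A \emph{run} gives each node $z$ a sequence $\xi_z\in\{0,1\}^{\Z}$.
For $k\ge1$ we require that $\xi_z(k)$ be the value of $z$ on its inputs, where an arc of lag $\ell$ from $z'$ supplies the input $\xi_{z'}(k-\ell)$.
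Unless stated otherwise every lag is $D$, a large even number chosen below.

\emph{Step 2: removing crossings.}
Draw the network with the nodes of each cell inside its own square, using a finite list of local drawings that depends only on $\Sigma$ and $U$.
Arcs may cross two at a time.
Use relays to separate the crossings from each other and from the other nodes.

Suppose two crossing arcs carry sequences $\xi$ and $\eta$ that vanish at all odd indices.
Lead them into an OR, with lags $D$ and $D+1$, and lead its output into a splitter.
The merged sequence holds $\xi$ at even indices and $\eta$ at odd indices.
Lead each output of the splitter into an AND whose other input comes from a \emph{clock}, that is, a splitter with a loop holding an alternating sequence.
On the side where $\xi$ should leave, let the clock be $1$ at even indices.
On the other side let it be $1$ at odd indices, and give the outgoing arc lag $D-1$.
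This plane network delivers $\xi(k-4D)$ and $\eta(k-4D)$ at the correct exits.
It thus behaves as a crossing with three relays on each arc.

Replace every crossing in this way, and regard each as two separate chains of three relays.
Apart from the loops, every directed cycle passes through a state node.
So by inserting relays we can assign depths in $\{0,\dots,H-1\}$, with the state nodes at depth $0$, so that each arc other than a loop increases the depth by one modulo $H$.
Here $H\ge2$ depends only on $\Sigma$ and $U$.

Let the clocks alternate at all indices.
Set $\xi_{z_{c,\alpha}}(0)=1$ when $\sigma_0(c)=\alpha$, and set all other values at indices $k\le0$ to zero.
By induction on $k$, a node of depth $h$ outside the crossings vanishes unless $k\equiv hD\pmod{HD}$.
In particular the sequences entering a crossing do vanish at odd indices.
The same induction gives
\begin{equation}\label{eq:run}
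\xi_{z_{c,\alpha}}(k)=1\quad\Longleftrightarrow\quad k=jHD\text{ for some }j\ge0\text{ with }\sigma_j(c)=\alpha.
\end{equation}

\emph{Step 3: the layout.}
Refine the drawing so that nodes are lattice points and arcs are internally disjoint lattice paths of bounded length, each with a horizontal and a vertical edge.
Keep each state node and its outgoing arc in the interior of the square of its cell.
Magnify by a large even $\lambda$, and let $L$ be the resulting side of a square.
Replace each node by a device from Lemma \ref{lem:device}.

Suppose an arc of lag $\ell$ runs from a terminal with offset $\tau$ to one with offset $\tau'$.
Replace it by a wire of delay $18\ell+\tau'-\tau$.
This number has the parity required by Lemma \ref{lem:wire}.
Only finitely many devices and shapes of path occur, so for large $\lambda$ a single even $D$ puts all these delays in the permitted range.
For a cellular automaton we make every choice periodically.

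Let the wires leaving $z$ carry $\xi_z$, and let each device follow the schedule determined by its inputs.
The run obeys the node equations for $k\ge1$.
Hence these schedules agree at the terminals from some time $t_0$ on, where $t_0$ depends only on the devices.
Increase $t_0$ so that the state of a device at time $t_0$ depends only on input bits of positive index.
Let $C_0$ be the layout with the sites scheduled for time $t_0$ excited, and let $T=18HD$.
By Theorem \ref{thm:rule}, $C_t$ is given by the schedule at time $t_0+t$.
Statement (b) is immediate from the construction.

\emph{Step 4: reading the states.}
Let $v_{c,\alpha}$ be the site $u$ of a corner on the wire leaving $z_{c,\alpha}$.
By \eqref{eq:run} and Lemma \ref{lem:repeat}, it is excited exactly at the times $jT+\theta+\{4,8,15\}$ with $\sigma_j(c)=\alpha$, where $\theta$ is the offset of its input.
For large $\lambda$ we have $t_0<\theta<18D$, since the corner is far from both ends of the wire.
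This gives (a).

For (c), consider time $t_0+jT$.
There is a constant $r$, independent of $D$, such that the state of a device depends only on its input bits with $jHD<k\le jHD+r$.
For large $D$ these are all zero, except for those coming from clocks.
Likewise, a wire of lag $\ell$ leaving $z$ holds only bits $\xi_z(k)$ with $jHD-\ell<k\le jHD+r$.
These too are zero unless $z$ is a clock or a state node.
As $HD$ is even, the clocks are in the same phase for every $j$.
So the contents of the square of $c$ at this time are a function $\beta$ of $\sigma_j(c)$ alone.
If $\beta(\alpha)=\beta(\alpha')$, then the constant initial states $\alpha$ and $\alpha'$ give the same $C_0$.
The vertices $v_{c,\alpha}$ do not depend on $\sigma_0$, so (a) gives $\alpha=\alpha'$.
\end{proof}

We can now determine the order of growth of the logarithm of the longest period on the torus, for every win condition.

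\begin{corollary}\label{cor:period}
There is a constant $c>0$ such that, for $\frac12\le w<\frac35$ and all sufficiently large $n$, the longest period of the $w$-power index process on $\T_n$ lies between $2^{cn^2}$ and $2^{n^2}$.
For $\frac35\le w<1$ it is $1$.
\end{corollary}

\begin{proof}
The last statement is the stability theorem quoted in the introduction, and the upper bound is the number of configurations.

For the lower bound let $\Lambda$ be an $m\times m$ square.
Number its cells $1,\dots,M$ along a Hamiltonian path, where $M=m^2$.
Cell $i$ holds two bits $(s_i,r_i)$, initially zero, and updates them by
\[(s_i,r_i)\leftarrow(s_i\oplus r_{i-1},\ s_i\wedge r_{i-1}),\]
where $r_0$ is always $1$.
Cell $i$ passes on every second $1$ that it receives.
So the steps at which it is in state $(0,1)$ form an infinite arithmetic progression with difference $2^i$.
By Theorem \ref{thm:universal}(a), some vertex changes strategy infinitely often, and yet infinitely often keeps its strategy for $(2^M-1)T$ consecutive rounds.
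The period is therefore at least $2^M$.
By Theorem \ref{thm:universal}(b), the process differs from the background only within a square of side $O(m)$.
If $n$ is even then the background is defined on $\T_n$, and we may place this square in it with $m=\Omega(n)$.

If $n$ is odd the background needs a seam.
Write a cyclic word $h(0),\dots,h(n-1)$ as a concatenation of the blocks $0011$ and $00122$, which is possible for $n\ge12$.
For $0\le x<n$, take the background and change the strategy of $(x,y)$ whenever $x>h(y)$.
Columns $n-1$ and $0$ now have opposite strategies, and $d=2$ everywhere except at the following vertices.
\begin{itemize}
\item In the rows $00$, column $0$ has $d=1$. So does column $2$ in the rows $11$, and column $3$ in the rows $22$. Each of these vertices has a horizontal ally with $d=2$.
\item In the second of the rows $22$, column $1$ has $d=3$. So does column $2$ in the following row. Each of these vertices has a vertical ally with $d=2$.
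\end{itemize}
By Lemma \ref{lem:local}(a) this configuration is stable.
Its columns $3,\dots,n-1$ form a translate of the background, and we place the square there, away from the seam.
\end{proof}

\begin{corollary}\label{cor:hard}
Fix $\frac12\le w<\frac35$, and consider the problem of deciding whether a given vertex ever changes strategy in the $w$-power index process.
\begin{enumerate}
\item[(a)] For explicitly given configurations of the tori $\T_n$, the problem is PSPACE-complete.
\item[(b)] There is a doubly periodic configuration of $\Z^2$ such that the problem is undecidable for configurations that differ from it at finitely many vertices.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), running the process for $2^{n^2}$ rounds uses polynomial space.
For hardness, fix a one-tape machine that decides a PSPACE-complete language in polynomial space and accepts only on its first cell.
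Its computation on a given input is the evolution of an array with polynomially many cells, with $\Sigma$ and $U$ fixed.
We may assume that acceptance is marked by a single state $\alpha$ at the first cell $c$.
Apply Theorem \ref{thm:universal}, place the result in an even torus of polynomial size, and ask about $v_{c,\alpha}$.

For (b), take a cellular automaton that runs a universal Turing machine along one row, and marks halting by a state $\alpha$ at the origin.
By Theorem \ref{thm:universal}(c), the blank state is encoded by a doubly periodic configuration, and a finite input alters only finitely many blocks.
By Theorem \ref{thm:universal}(a), the vertex $v_{0,\alpha}$ changes strategy if and only if the machine halts.
\end{proof}

\section{Discussion}

On the square grid, the stability theorem of Barrett, Duffy and Nowakowski marks an exact boundary.
At $w=\frac35$ every process on a torus settles.
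For any smaller win condition, the same network supports arbitrary computation and periods exponential in the number of voters.
In particular, short periods cannot be guaranteed by bounded degree and vertex-transitivity.

The constant in Corollary \ref{cor:period} is very small, and we have not tried to optimise it.
If $P(n)$ is the longest period on $\T_n$ for $w=\frac12$, it would be interesting to know whether $n^{-2}\log_2P(n)$ converges, and to what limit.
One may also ask whether, for every $k>4$ and every $\frac12\le w<\frac{k-1}{k+1}$, some family of $k$-regular vertex-transitive graphs has exponential periods.

Although the network here is fixed, our initial configurations are still designed by hand, and they rely on a striped background.
We do not know whether prediction remains undecidable when finitely many collaborators are placed among defectors.
Nor do we know the typical period on $\T_n$ when the initial strategies are chosen at random.

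\begin{thebibliography}{99}

\bibitem{Ba} E.~R. Banks.
Universality in cellular automata.
In \emph{11th Annual Symposium on Switching and Automata Theory}, pages 194--215, 1970.

\bibitem{BDN} J.~Barrett, C.~Duffy, and R.~Nowakowski.
The spread of voting attitudes in social networks.
arXiv:1812.02143, 2018.

\bibitem{ES} J.~Epperlein and V.~\v{S}v\'igler.
On arbitrarily long periodic orbits of evolutionary games on graphs.
arXiv:1805.03849, 2018.

\bibitem{GMPT} E.~Goles, P.~Montealegre, K.~Perrot, and G.~Theyssier.
On the complexity of two-dimensional signed majority cellular automata.
\emph{J. Comput. System Sci.}, 91:1--32, 2018.

\bibitem{GMST} E.~Goles, P.~Montealegre, V.~Salo, and I.~T\"orm\"a.
PSPACE-completeness of majority automata networks.
\emph{Theoret. Comput. Sci.}, 609:118--128, 2016.

\bibitem{GO} E.~Goles and J.~Olivos.
Periodic behaviour of generalized threshold functions.
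\emph{Discrete Math.}, 30:187--189, 1980.

\bibitem{Gr} P.~Grim.
The undecidability of the spatialized prisoner's dilemma.
\emph{Theory and Decision}, 42:53--80, 1997.

\bibitem{MR} P.~Montealegre and M.~R\'ios-Wilson.
The two-dimensional majority rule is P-complete.
arXiv:2610.04311, 2026.

\bibitem{NM} M.~A. Nowak and R.~M. May.
Evolutionary games and spatial chaos.
\emph{Nature}, 359:826--829, 1992.

\bibitem{RT} M.~R\'ios-Wilson and G.~Theyssier.
Intrinsic simulations and universality in automata networks.
arXiv:2209.09527, 2022.

\bibitem{SS} L.~S. Shapley and M.~Shubik.
A method for evaluating the distribution of power in a committee system.
\emph{Amer. Polit. Sci. Rev.}, 48:787--792, 1954.

\end{thebibliography}

\end{document}
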